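# Cutting planes in time polynomial in the floating-point length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds a point in a convex set presented by a separation oracle. The set must contain every entrywise relative perturbation of size $2^{-k}$ of some vector whose nonzero entries have magnitudes between $2^{-R}$ and $2^R$. The bit time is polynomial in the dimension, $k$, $\log R$ and the length of the oracle's answers, whereas the classical cutting-plane bounds are polynomial in $R$. If the vector also satisfies given real linear equations, these can be met exactly in polynomially many arithmetic operations. The main step is a polynomial-time search that learns from each query only one coordinate at which the error is not largest.

## 1 Introduction

Must a cutting-plane method pay for every binary order of magnitude in a solution? The convex constraints $x_1\ge2$ and $x_{i+1}\ge x_i^2$ force $x_n\ge 2^{2^{n-1}}$. Yet they have a solution that takes only $O(n^2)$ bits in floating point. Such growth is common in degenerate semidefinite programs [15]. The running-time bound of the ellipsoid method is polynomial in the fixed-point length of a solution, and hence exponential in its floating-point length. We show that a separation oracle suffices for a bound polynomial in the floating-point length.

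A *floating-point number* is a product $M2^e$, with the integers $M,e$ written in binary. A *separation oracle* for $K\subseteq\mathbb R^n$ receives a floating-point vector $x$. It either accepts $x$ as a point of $K$, or supplies a vector $c$ with
$$c^\top(x'-x)<0\qquad\text{for all }x'\in K.$$
It returns the entries of $c$ in floating point, and may round them to a relative precision requested by the algorithm. For integers $k,R\ge1$, put
$$\mathcal B_k(x)=\{x' : |x'_i-x_i|\le 2^{-k}|x_i|\text{ for all }i\}.$$
Call $x^*$ a *target* if $\mathcal B_k(x^*)\subseteq K$ and every nonzero entry of $x^*$ has magnitude in $[2^{-R},2^R]$.

**Theorem 1 (Floating-point cutting planes).** *Given $n,k,R$ and a separation oracle for $K\subseteq\mathbb R^n$, a deterministic algorithm either finds an accepted point or correctly reports that there is no target. The number and lengths of the queries are polynomial in $n$, $k$ and $\log(R+1)$. The bit time is polynomial in these parameters and the length of the longest answer.*

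The box $\mathcal B_k(x^*)$ plays the role of the inner ball in the ellipsoid method. Zero entries are not perturbed, so the box need not have full dimension. In the opening example, $x_i^*=2^{3^i}$ is a target with $k=1$ and $R=3^n$.

The dependence on $\log R$ cannot be removed. For $n=1$, the intervals $\mathcal B_2(2^i)$ with $|i|\le R$ are disjoint, and finding an unknown one of them takes $\Omega(\log R)$ queries. The degree of our polynomial is very large, and we have not tried to reduce it. The theorem does not decide exact feasibility for sets without a target.

**How the algorithm finds a point.** A guess of the exponents of $x^*$ rescales the coordinates. In the rescaled space, a short run of the ellipsoid method either succeeds or names a coordinate at which $x^*$ is not largest. The oracle controls which coordinate is named, and it may ignore most coordinates for a long time. Our main contribution is a search that finishes in polynomial time with this feedback alone.

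### 1.1 Consequences

Explicit linear equations need no room for perturbation. If some target satisfies a given real system $Ax=b$, we find an accepted point satisfying it exactly, in polynomially many arithmetic operations (Theorem 3).

Given subgradients and comparisons of values, we can also minimize a convex function over a set that has a target. The answer is at least as good as some point in the box around each target (Corollary 4). Systems of convex polynomial inequalities that have a target, with degrees given in unary, are solved in polynomial bit time (Corollary 5). The search also finds bounded integer solutions of tropical systems when an oracle names only one violated coordinate (Corollary 6).

### 1.2 Earlier approaches to large ranges

**Volume arguments.** The ellipsoid method [18, 11, 9] and its faster successors [17, 12, 10] measure progress against the logarithm of the ratio of an outer radius to an inner radius. For a full-dimensional box as above, this logarithm can be of order $R+k$. Frank and Tardos [8] removed the dependence on the objective for rational polyhedra. Dadush, Végh and Zambelli [7] replaced bit complexity by a geometric condition number. They also showed that no function of the dimension alone bounds the number of oracle calls.

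**Rescaling.** Chubanov's algorithm [6] repeatedly proves that the upper bound on one variable can be halved. Our local step is of this kind, and it uses the approximate Farkas certificates produced by the ellipsoid method [4, 7]. Performing the halvings one at a time takes on the order of $nR$ steps.

**Searching over exponents.** OpenAI's strongly polynomial algorithm for linear programming [14] searches over exponents in time polynomial in their length. It builds on the balanced points of Chen, Li and Yannakakis [5] and the recursive amplification of Soleymani and Farina [16]. Asadi, Chatterjee, Ibsen-Jensen and Totzke [2] extended that search to sparse integers. These searches receive a sign for *every* coordinate at each query. In [14] the signs are computed from the full list of constraints, and separation oracles are raised as a further question.

From [14, §6] we take the market of experts, the quantile thresholds, the reweighting and the recursive investment. The new parts are the weighted reports of Section 4 and the argument that confirms them in Section 5. We prove everything that we use from [14].

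**Contents.** 1 Introduction · 2 Finding a point from single exclusions · 3 Cutting planes by exclusion · 4 The search · 5 Confirming the reports · 6 Optimization, tropical feasibility and further questions

## 2 Finding a point from single exclusions

### 2.1 Which coordinate is not the largest?

Suppose a hidden vector has exponents $a_i$ on its support $S$. After coordinate $i$ is divided by $2^{q_i}$, its exponent is $a_i-q_i$. Our local step names a coordinate at which this difference is not largest. The following theorem turns such answers into a coordinate outside the support.

**Theorem 2 (Search by exclusion).** *Let $d,R\ge1$. There is a deterministic algorithm that queries vectors $q\in\mathbb Z^d$, receives one index $j\in[d]$ for each query, and returns an index $j^*\in[d]$ with the following guarantee.*

*A hypothesis is a nonempty set $S\subseteq[d]$ with demands $a_i\in\{0,\dots,R\}$ for $i\in S$. Its surplus at $i$ is $s_i(q)=a_i-q_i$. It is consistent if no answer $j$ is an element of $S$ of maximum surplus at its query. Then $j^*\notin S$ for every consistent hypothesis. The bit time is polynomial in $d$ and $\log(R+1)$, whatever the answers.*

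### 2.2 Why one index is harder than a vector of signs

The recursion of [14] has logarithmic depth. Each node maintains a wealth distribution on experts who guess a few demands. It proposes a vector, calls a child, and uses the child's answer to update the wealth. A constant number of calls per node suffices because each call gives feedback on all coordinates.

A single excluded index typically moves only a $1/d$ share of the wealth. Making a new recursive call for each index would give polynomial branching, and so quasipolynomial time. We therefore keep a proposal fixed for a *round*, during which many answers are collected.

### 2.3 Learning from repeated answers

An answer is addressed to one level of the recursion, and travels there as a *report*. A report may mislead if it passes through rounds whose proposals violate many demands. A node normally guards against this by forwarding a report only after seeing it in many different rounds.

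The oracle can obstruct this rule by repeating one answer, so that the current round never fills. We then let the report skip the node, and multiply its weight at all deeper levels. Total weight is bounded, so skips are rare.

An answer is addressed only to a level for which skips are rare in *every* initial stretch of levels below it. This condition survives concatenation of stretches. That matters because justifying one node's updates requires justifying updates at deeper nodes.

## 3 Cutting planes by exclusion

We first deduce Theorem 1 from Theorem 2. Logarithms are to base two unless written $\ln$. Let $I\subseteq[n]$ contain the support of every target. Add a homogenizing coordinate $0$, put $d=|I|+1$, and write $z^*=(1,x_I^*)$ for a target $x^*$.

**Lemma 3.1.** *Given $q\in\mathbb Z^{\{0\}\cup I}$, in polynomial time one can find an accepted point, prove that there is no target, or find an index $j$ such that every target satisfies*
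$$|z_j^*|2^{-q_j}\le\tfrac14\max_i|z_i^*|2^{-q_i}.$$

*Proof.* Set $\rho=2^{-k-2}$ and $\delta=\rho/(72d)$. For a target, let $v$ be the vector $(z_i^*2^{-q_i})_i$, normalized to sup norm one. Multiplying each entry of $z^*$ by a factor in $[1-\rho,1+\rho]$ and dehomogenizing gives a point of $\mathcal B_k(x^*)$. Hence every homogeneous inequality $g^\top u\ge0$ valid for $K$ in the rescaled coordinates satisfies
$$g^\top v\ge\rho\sum_i|g_i||v_i|.\tag{3.1}$$

For a rational $u\in[-1,1]^d$ we obtain such a $g$ with $\|g\|_\infty=1$ and $g^\top u\le\delta$, as follows. If $u_0\le\delta$, take the unit vector at coordinate $0$. Otherwise choose dyadic $\xi_i$ within $\delta/d$ of $u_i/u_0$. Query the point with $x_i=\xi_i2^{q_i-q_0}$ on $I$ and zeros elsewhere. If it is rejected, put $\hat c_i=c_i2^{q_i-q_0}$ for $i\in I$. If $\hat c=0$, strict separation shows that there is no target. Otherwise let $g$ be $(\hat c^\top\xi,-\hat c)$, normalized.

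Compute a short rational $\tilde g$ with $\|\tilde g-g\|_1\le\delta$. Since $|\xi_i|\le2/\delta$, this needs $\hat c/\|\hat c\|_\infty$ to only $O(\log(d/\delta))$ binary places. We have $\tilde g^\top u\le2\delta$.

Run the central-cut ellipsoid method [9, Theorem (3.2.1)] with these cuts, using a facet of the cube at any center outside the cube. After polynomially many cuts $\tilde g_t$, the set
$$Q=\{u\in[-1,1]^d:\tilde g_t^\top u\ge2\delta\text{ for all }t\}$$
has volume less than $(\delta/d)^d$. No $u$ in the cube has $\tilde g_t^\top u\ge8\delta$ for all $t$, since $Q$ would then contain $u/2+[-\delta/d,\delta/d]^d$. By duality, a linear program on short rational data gives convex coefficients $\lambda_t$ with $\|\sum_t\lambda_t\tilde g_t\|_1\le8\delta$.

Choose $j$ maximizing $\sum_t\lambda_t|\tilde g_{t,j}|$. Then $\sum_t\lambda_t|g_{t,j}|\ge(1-\delta)/d-\delta\ge1/(2d)$. Averaging (3.1) gives $\rho|v_j|/(2d)\le9\delta$, so $|v_j|\le1/4$. □

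*Proof of Theorem 1.* Start with $I=[n]$. Run Theorem 2 on $\{0\}\cup I$ with demand bound $2R$, answering queries by Lemma 3.1. Stop if the lemma finds an accepted point or excludes all targets.

A target defines a hypothesis on the support of $z^*$, with $a_i=R+\lfloor\log|z_i^*|\rfloor$. The factor $1/4$ in the lemma makes it consistent. The returned index therefore lies outside the support of every $z^*$. If it is $0$, there is no target. Otherwise delete it from $I$ and repeat. There are at most $n+1$ runs. □

The proof uses only the validity of the answers actually given. It also adapts to a subspace.

**Theorem 3 (Exact linear constraints).** *Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let the separation oracle exchange exact real vectors. If some target satisfies $Ax^*=b$, a deterministic algorithm finds an accepted $x$ with $Ax=b$. The number of oracle calls, arithmetic operations and comparisons is polynomial in $m$, $n$, $k$ and $\log(R+1)$.*

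*Proof.* Consider only targets satisfying the equations. In Lemma 3.1, compute the powers $2^{q_i}$ by repeated squaring. Let $\Pi$ be the orthogonal projector onto the rescaled subspace $\{z:A_Iz_I=bz_0\}$.

At a center $u$, form $g$ from $\Pi u$ in place of $u$, without rounding $\xi$. Every query then satisfies $Ax=b$, and $(\Pi g)^\top u\le\delta$. Let $\tilde g$ be a short rational approximation of $\Pi g$, found by bisection. If $\tilde g=0$, then $Q$ is already empty.

Since $g^\top v=(\Pi g)^\top v$ and $\|\Pi g\|_1\le d$, the rest of the proof applies, with $j$ maximizing $\sum_t\lambda_t|g_{t,j}|$. □

## 4 The search

Fix the absolute constants
$$B=2^{176},\quad \epsilon=2^{-11}/B,\quad \ell=700,\quad C=80\cdot3^{\ell},$$
$$\Gamma=128BC^2,\quad L=12\Gamma/\epsilon,\quad r=16LB.$$
We will use that $(13/16)^\ell\le\epsilon/8$ and $r\epsilon^2=3\Gamma/32$.

The search has depth $D$ and a pool $E$ of experts, defined below, with $|E|\le(D+1)(d(R+1))^{\ell+1}$. Let $D$ be the least positive multiple of $16$ such that
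$$H:=2^{D/16}\ge\max\{d,\ 3\lceil\log(1+|E|)\rceil\}.$$
Thus $D=O(1+\log d+\log\log(R+2))$.

### 4.1 Levels, tags and weights

The levels are numbered $1,\dots,D$ from the top. Each holds one *node*, which works in rounds. The node at level $1$ is the root. A round at level $l<D$ has one *child*, the node at level $l+1$. The child is created when the round starts and discarded when it closes. The current round at level $l$ has a fixed *proposal* $y_l\in\mathbb Z^d_{\ge0}$. Put $y_0=0$.

A *tag* is a pair $(j,p)$ with $j\in[d]$ and $0\le p\le D$. The current round at level $l$ has a set $F_l$ of *marked* tags, initially empty.

Each tag with $p\le l$ has a weight at level $l$, for $1\le l\le D+1$. Start with $w_1(j,0)=w_1(j,1)=1/(2d)$. For $p\le l$ set
$$w_{l+1}(j,p)=\begin{cases}Bw_l(j,p)/4&\text{if }(j,p)\in F_l,\\ w_l(j,p)/4&\text{otherwise,}\end{cases}$$
and set $w_{l+1}(j,l+1)=\sum_{p\le l}w_{l+1}(j,p)$.

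Weights always refer to the current marks. During the life of a node, the marks above it only accumulate, so the weights at its level never decrease.

### 4.2 Proposals

An expert specifies an ordered $\ell$-tuple of pairs $(i,\alpha)\in[d]\times\{0,\dots,R\}$. Each pair guesses that $a_i=\alpha$. The expert also has a *threshold rule*. This is either $\tau=0$, or $\tau=\alpha'-y_{h,i'}$ for a level $h\in[D]$ and one further pair $(i',\alpha')$.

At levels $l\le h$, an expert of the second kind is *dormant* and has no options. Otherwise each of its $\ell$ pairs is an *option*, with value $\alpha-\tau-y_i$ at $y$. The utility $U_e(y)$ of expert $e$ is the maximum of zero and its option values.

Each node holds a positive wealth vector $\omega$ on $E$. The root starts with $\omega_e=1/|E|$. To start a round at level $l$, record $\bar w_j=w_l(j,l)$ and choose $y_l$ minimizing
$$\Phi(y)=\sum_e\omega_eU_e(y)+\epsilon\sum_j\bar w_jy_j\qquad(y\in\mathbb Z^d_{\ge0}).\tag{4.1}$$
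If $l<D$, create the child with a copy of $\omega$ and start its first round.

### 4.3 Queries and reports

Level $p\in[D]$ is *eligible for $j$* if, for every $l\in[p,D]$, the tag $(j,p)$ is marked at no more than $(l-p+1)/16$ of the levels $p,\dots,l$. In particular it is unmarked at level $p$. The next query is
$$q_j=\max\{y_{p,j}:p\text{ is eligible for }j\}.$$
Lemma 4.1 shows that eligible levels exist.

Suppose the answer is $j$. If $q_j=0$, put $p=0$. Otherwise let $p$ be the first eligible level with $y_{p,j}=q_j$. A report with tag $(j,p)$ now arrives at level $D$.

Every node has a counter for each tag, initially zero and retained between its rounds. A report arriving at level $l\ge1$ is handled as follows.

1. If $l=p$, mark the tag in $F_l$ and stop.
2. If $l>p$ and the tag is already in $F_l$, reset its counter and pass the report to level $l-1$. We call this a *skip*.
3. If $l>p$ and the tag is not in $F_l$, mark it and increment its counter. If the counter reaches $L$, reset it and pass the report to level $l-1$. Otherwise stop.

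If a report reaches level $0$, close all rounds from the bottom up and return its coordinate $j$.

### 4.4 Closing a round

After a report stops, check whether $w_l(F_l)\ge1/B$ at some level. If not, make the next query. Otherwise take the least such $l$ and call its round *full*. Close the rounds at levels $D,D-1,\dots,l$, in that order.

The root has a quota of $Hr$ rounds, and every other node a quota of $r$. If the node at level $l$ has now met its quota, call it *exhausted*. Then close its parent's round too, and apply the same test to the parent. Start a new round at the first tested node that is not exhausted. If the root is exhausted, return the index $1$.

Closing a round at level $l$ updates that node's wealth. Let $J=\{j:(j,l)\in F_l\}$. An expert is *hit* if one of its options has its coordinate in $J$ and has value $U_e(y_l)$ at $y_l$. The round is *productive* if $\bar w(J)\ge1/(4B)$. Put
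$$\phi_e=1+\epsilon\,\mathbf 1[U_e(y_l)>0]-\tfrac12\,\mathbf 1[e\text{ is hit}],\qquad
\theta=\begin{cases}1+254\epsilon^2&\text{if productive,}\\1-2\epsilon^2&\text{otherwise.}\end{cases}$$
Let $\omega'$ be the child's final wealth, or zero if $l=D$. The update is
$$\omega_e\leftarrow\theta\,(\phi_e\omega_e+\epsilon^2\omega_e').\tag{4.2}$$

### 4.5 Bounds that hold for all answers

**Lemma 4.1.** *If no level above $l$ has marked weight at least $1/B$, the total weight at level $l$ is at most one. At every query, for each $j$, at most $D/4$ levels are ineligible, and $(j,0)$ is marked at no more than $D/32$ levels.*

*Proof.* Write $W_l(j)=\sum_pw_l(j,p)$, so that $w_l(j,l)=W_l(j)/2$. The first claim follows by induction from
$$\sum_jW_{l+1}(j)\le\tfrac12\Big(\sum_jW_l(j)+Bw_l(F_l)\Big).$$
At a query it applies to every level, including $D+1$.

We always have $W_{l+1}(j)\ge W_l(j)/2$. Suppose $p$ is ineligible because of an interval $[p,l]$ with $h$ levels. Then
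$$W_{l+1}(j)\ge2w_{l+1}(j,p)\ge W_p(j)\,4^{-h}B^{h/16}=2^{9h}W_p(j).$$
Take the first ineligible level and its interval, then the first ineligible level after that interval, and so on. These disjoint intervals cover all ineligible levels. If their total length is $N$, then
$$1\ge W_{D+1}(j)\ge 2^{9N-(D-N)}/d.$$
Since $\log d\le D$, we get $N\le D/5$.

Finally, if $(j,0)$ has $f$ marks, then $1\ge w_{D+1}(j,0)=4^{-D}B^f/(2d)$. Hence $176f\le3D$. □

**Lemma 4.2.** *Every node has total wealth at most one.*

*Proof.* Compare the minimizer $y_l$ of (4.1) with $y_l+\mathbf 1$. Utilities are integers, so the experts with positive utility have total wealth at most $\epsilon\sum_j\bar w_j\le\epsilon$.

Every $j\in J$ has $y_{l,j}>0$, so $y_l-\mathbf 1_J$ is also feasible. This move raises by one exactly the utilities of the hit experts. Their wealth is therefore at least $\epsilon\bar w(J)$, which is at least $512\epsilon^2$ in a productive round.

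By induction, the total in (4.2) before multiplication by $\theta$ is at most $1+2\epsilon^2$. In a productive round it is at most $1-254\epsilon^2$. □

**Lemma 4.3.** *A node has at most $r/2$ rounds that are full but not productive.*

*Proof.* Let the node be at level $l$. When a full round closes, the total weight at level $l$ is at most one, by Lemma 4.1.

Fix a tag with $p<l$. Whenever the node passes a report with this tag, the report either ends the search or makes a new mark above $l$. A new mark multiplies the tag's weight at level $l$ by $B$. Before the first pass, between consecutive passes, and after the last pass, at most $L$ rounds close with the tag marked.

Summing a geometric series, the tag contributes at most $2L$ times its weight at the last full round to the marked weights of all full rounds. All tags with $p<l$ together contribute at most $2L$. They therefore supply weight at least $1/(2B)$ in at most $4LB$ full rounds.

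In any other full round, the marked tags with $p=l$ have final weight greater than $1/(2B)$. If the round is not productive, the total weight at level $l$ rose by more than $1/(4B)$ during it. This happens at most $4B$ times. Finally, $4LB+4B\le r/2$. □

## 5 Confirming the reports

Fix a complete run and a consistent hypothesis $(S,a)$. The objects introduced below are used only in the analysis.

### 5.1 Thresholds and defects

An *instance* at a node consists of a threshold $t\ge0$, a threshold rule that evaluates to $t$, a probability distribution $m$ on $S$, and an integer *defect* $b$. We abbreviate it by $(t,m,b)$. The root instance has the zero rule, the uniform distribution and defect zero.

For each round of the node, an instance has a *plain* and a *raised* successor at the child. A round at level $D$ has successors at a formal *leaf* at level $D+1$. We consider only instances obtained from the root instance in this way.

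Let $y$ be the round's proposal. Lay out the masses $m_i$ along $[0,1)$ in order of nonincreasing surplus $s_i(y)$. Form $m^+$ by multiplying the mass in $[0,1/5)$ by four and dividing all masses by $8/5$.

- The round is *light* if $m\{i:s_i(y)>t\}\le1/5$. Both successors are $(t,m^+,b)$, with the same rule.
- Otherwise the round is *heavy*. The plain successor is $(t,m,b+1)$, with the same rule. For the raised successor, choose a *pivot* $i$ whose interval meets $[3/16,1/5)$ in positive length. This successor is $(t',m^+,b)$ with $t'=s_i(y)>t$. Its rule names the current level and the pair $(i,a_i)$.

Section 5.2 specifies the pivot. In a heavy round, the coordinates with surplus at least $t'$ have mass at least $3/16$. Whenever the defect does not increase, every coordinate with surplus above the successor's threshold receives the full factor four.

Call an instance at level $l$ *admissible* if $b\le(D+l-1)/8$.

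**Lemma 5.1.** *Consider an admissible instance at a leaf, with threshold $t$. If a query $q$ made during that leaf's round has answer $j\in S$, then $s_j(q)<t$.*

*Proof.* By consistency, it suffices to show that every surplus at $q$ is at most $t$. Suppose $s_i(q)>t$. Then $s_i(y_p)>t$ at every level $p$ eligible for $i$.

At most $D/4$ levels are ineligible, and at most $D/4$ increased the defect. Thresholds never decrease, so $i$ received the factor four at each of the remaining levels. Its final mass is at least
$$4^{D/2}(5/8)^D/d=(5/4)^D/d>1,$$
which is impossible. □

### 5.2 Gains and bonuses

For an instance at level $l$, define a measure $\pi$ on experts. All experts in its support guess true demands.

- Give mass one to experts with the instance's threshold rule, drawing their $\ell$ coordinates independently from $m$.
- For each $h\in[l,D]$, give mass $2^{l-h}$ to experts whose rule names level $h$. Draw their $\ell+1$ coordinates independently from $m$. These experts are dormant at level $l$.

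The total mass lies between one and three. Let $\mu_e$ be the ratio of final to initial wealth at the node. Define the instance's *bonus* and its *gain* in a round by
$$P=\sum_e\pi_e\ln(1+\epsilon^2\mu_e/2),\qquad G=\sum_e\pi_e\ln(\omega_e^{\rm after}/\omega_e^{\rm before}).$$
A leaf has $\mu_e=0$ and bonus zero. Since $3\ln(2/\epsilon^2)\le\Gamma$,
$$P\ge\sum_{\text{rounds}}G-\Gamma.\tag{5.1}$$

**Lemma 5.2.** *The pivots can be chosen so that, for either successor with bonus $P'$,*
$$G\ \ge\ \sum_e\pi_e\ln(\theta\phi_e)+P'/C\ \ge\ P'/C-1.\tag{5.2}$$

*Proof.* Since $\phi_e\le2$, the wealth multiplier in (4.2) is at least $\theta\phi_e(1+\epsilon^2\mu'_e/2)$, where $\mu'$ belongs to the child. The last factor has nonnegative logarithm. So the first inequality follows if the successor's measure satisfies $\pi'\le C\pi$.

For the plain successor this holds because $m^+\le(5/2)m$ and each dormant class at most doubles in mass.

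For a raised successor in a heavy round, draw the pivot using a uniform point of $[3/16,1/5)$. Its distribution is at most $80m$. Compare the successor's first class with the parent's dormant class $h=l$, and compare the other dormant classes as before. This gives $\mathbb E\pi'\le C\pi$. The ratios $\mu'_e$ are fixed by the run, so some pivot satisfies the first inequality.

For the second, dormant experts have $\phi_e=1$, all experts have $\phi_e\ge1/2$, and $\ln\theta\ge-3\epsilon^2$. □

### 5.3 Tracing a report

Call level $l$ *sound* if every admissible instance there has the following properties.

(a) Every round has $G\ge-9\epsilon^2$.

(b) A round has $G\ge\epsilon/4$ if it is heavy, or if its plain successor has bonus greater than $\Gamma$.

(c) If the node is exhausted after $T$ rounds, then $P\ge10\Gamma T/r$.

We will prove soundness from the bottom up. Put $\Gamma_0=\Gamma$ and $\Gamma_g=2r(2C)^g$ for $g\ge1$.

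**Lemma 5.3.** *Suppose the levels $p+1,\dots,D$ are sound, and a report with tag $(j,p)$ arrives at level $p$. Take an instance at the node or leaf that sent it, with threshold $t$, defect $b_0$ and bonus at most $\Gamma_{g_0}$. Assume that either*

- *$p\ge1$, $g_0=0$ and $b_0\le(D+p-1)/8$, or*
- *$p=0$, $g_0=D/16$ and $b_0=0$.*

*If $j\in S$, then $s_j(y_p)<t$.*

*Proof.* We descend through plain successors, so the threshold stays $t$. At level $l$ we hold three things:

- a query whose report has tag $(j,p)$ and arrives at level $l-1$;
- an instance at the sending node or leaf, with defect $b$ and bonus at most $\Gamma_g$;
- a set $X\subseteq\{p+1,\dots,l-1\}$ of levels at which the tag was already marked when this query was made.

We maintain
$$b+g\le b_0+g_0+2|X|,\tag{5.3}$$
starting at $l=p+1$ with $X$ empty.

The instance is admissible. Indeed, if $p\ge1$, eligibility at the held query gives $|X|\le(l-p)/16$. If $p=0$, Lemma 4.1 gives $|X|\le D/32$. Either bound, together with (5.3), yields $b\le(D+l-1)/8$.

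Suppose $l\le D$ and the node has $T$ rounds. By (5.1) and (5.2), the bonuses of the plain successors satisfy
$$\sum_{\text{rounds}}P'\le C(\Gamma_g+T+\Gamma)\le\Gamma_{g+1}.\tag{5.4}$$
Here $T\le r$ except at the root, where $T\le Hr$ and $g=D/16$.

*The report was passed by a skip.* Keep the query, take the plain successor for its round, and add $l$ to $X$. By (5.4) we may replace $g$ by $g+1$. The defect grows by at most one, so (5.3) persists.

*The report was passed by a full counter.* The counter records arrivals in $L$ distinct rounds. We choose one of these arrivals, and take its query and the plain successor for its round.

If $g\ge1$, then (5.4) gives a choice with $P'\le\Gamma_{g+1}/L\le\Gamma_{g-1}$. For $g=1$ this uses $8rC^2/L=\Gamma$, and for larger $g$ it uses $L\ge4C^2$. Replace $g$ by $g-1$. The defect grows by at most one.

If $g=0$, one of the $L$ rounds is light and has $P'\le\Gamma$. Otherwise (a), (b) and (5.1) would give
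$$P\ge L\epsilon/4-9r\epsilon^2-\Gamma=3\Gamma-\tfrac{27}{32}\Gamma-\Gamma>\Gamma.$$
Choosing this round leaves $b$ and $g$ unchanged.

We must check that the marks in $X$ precede the newly chosen query. Each was made by an earlier report with the same tag, which passed through level $l$. That pass either reset the present node's counter or occurred before the node was created. All $L$ counted arrivals therefore came later. They also occurred within the same rounds at all levels above $l$.

The descent ends at an admissible leaf instance and a query $q$ with answer $j$ and tag $(j,p)$. There $q_j=y_{p,j}$, and Lemma 5.1 gives the claim. □

**Lemma 5.4.** *Every level is sound.*

*Proof.* Assume that the levels below $l$ are sound. Take an admissible instance at level $l$ and one of its rounds. If either successor has bonus greater than $\Gamma$, then $G\ge1$ by (5.2).

Suppose both bonuses are at most $\Gamma$. The raised successor is admissible, so by (c) the child, if there is one, is not exhausted. Let $t'$ be the raised successor's threshold. Lemma 5.3, applied to this successor, gives
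$$s_j(y_l)<t'\qquad\text{for every }j\in J\cap S.$$
For experts in the first class of $\pi$, an option at coordinate $i$ has value $s_i(y_l)-t$.

In a light round $t'=t$, so none of these experts is hit, and $\sum_e\pi_e\ln\phi_e\ge0$.

In a heavy round, their tuple contains a coordinate of surplus at least $t'$ with probability at least $1-\epsilon/8$. Such an expert has positive utility, and none of its maximizing coordinates lies in $J$. Hence
$$\sum_e\pi_e\ln\phi_e\ge(1-\epsilon/8)\ln(1+\epsilon)-(\epsilon/8)\ln2\ge\epsilon/2.$$

The contribution of $\theta$ to (5.2) is at least $-9\epsilon^2$, and at least $250\epsilon^2$ in a productive round. This proves (a) and (b). It also shows that $G\ge250\epsilon^2$ whenever the round is productive or its child is exhausted.

In an exhausted node, every round is full or has an exhausted child. By Lemma 4.3, all but $r/2$ of its $T\ge r$ rounds have $G\ge250\epsilon^2$. So (5.1) gives
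$$P\ge120\epsilon^2T-\Gamma\ge10\Gamma T/r.\qquad\square$$

### 5.4 The output and the running time

*Proof of Theorem 2.* By Lemma 4.2, the root has $\mu_e\le|E|$. Its bonus is therefore at most $3\ln(1+|E|)\le H$. If the root were exhausted, (c) would give a bonus of at least $10\Gamma H$. So whenever a consistent hypothesis exists, the search ends with a report $(j,0)$ reaching level $0$.

Apply Lemma 5.3 to the root instance, using $H\le\Gamma_{D/16}$. If $j\in S$, then $a_j=s_j(y_0)<0$, a contradiction. This proves the guarantee.

There are at most $DHr^D$ rounds. Every query except possibly the last makes a new mark, and a round has at most $d(D+1)$ marks. Since $r$ is constant, the numbers of rounds and queries are polynomial in $d$ and $\log(R+1)$.

Weights have polynomial bit length. So do wealths, because each update adds a constant number of binary places. By induction on $l$, an option at level $l$ has value at most $lR-y_i$. As the weights are positive, minimality in (4.1) then gives $y_{l,i}\le lR$.

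It remains to handle the experts implicitly, as in [14, §6.6]. Group them by their coordinates and the level named in their rule. There are polynomially many groups. Each is the set of integer points in a box of dimension at most $\ell+1$.

Within a group, $\phi_e$ depends on constantly many comparisons of guesses, or differences of guesses, with known numbers. All rounds together therefore cut the box into polynomially many cells, and every stored wealth vector is constant on each cell. In fixed dimension, the integer points of a cell can be counted in polynomial time [3]. Sums of their coordinates reduce to counting in one more dimension.

To evaluate $\Phi$ and a subgradient at a rational point, refine the cells by the option comparisons at that point and use these counts and sums. This is a separation oracle for the epigraph of $\Phi$ over $\mathbb R^d_{\ge0}$. Its defining inequalities have polynomial bit length, so [9, Theorem (6.4.9)] gives an exact real minimizer $y$ in polynomial time.

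For $\zeta$ uniform in $[0,1)$, we have $U_e(\lfloor y+\zeta\mathbf 1\rfloor)=\lceil U_e(y)-\zeta\rceil$. Thus $\Phi(\lfloor y+\zeta\mathbf 1\rfloor)$ has mean $\Phi(y)$, and almost every such rounding is a minimizer. Taking $\zeta$ small shows that $\lfloor y\rfloor$ is an integer minimizer. □

## 6 Optimization, tropical feasibility and further questions

**Corollary 4 (Convex minimization).** *Let $f$ be convex on a convex set $K$ that has a target. Suppose the oracle also returns a subgradient at each accepted point, in the format of its other answers, and that values of $f$ at accepted points can be compared. Within the bounds of Theorem 1, and with polynomially many such comparisons, one can find $x\in K$ with*
$$f(x)\le\max\{f(x'):x'\in\mathcal B_k(x^*)\}\qquad\text{for every target }x^*.$$

*Proof.* Run Theorem 1, replacing each acceptance by the subgradient cut. All cuts are valid for the set $K'$ of points of $K$ whose value is below that of every feasible query. The algorithm sees no acceptance, so $K'$ has no target. Hence some query was feasible, and the best feasible query has the stated property. □

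**Corollary 5 (Convex polynomial systems).** *Let convex polynomials $f_1,\dots,f_m$ be given as lists of monomials, with floating-point coefficients and degrees in unary. If $\{x:f_i(x)\le0\text{ for all }i\}$ has a target, an exactly feasible floating-point vector can be found in bit time polynomial in the input length, $k$ and $\log(R+1)$.*

*Proof.* The gradient of a violated constraint separates strictly. At a query, each value and partial derivative is a sum of polynomially many signed powers of two, say $N$ of them.

To obtain its sign and $h$ significant bits, add the terms in decreasing order of exponent. Stop once the partial sum exceeds $2^{h+1}N$ times the next term in magnitude. Until then, the partial sum is an integer multiple of that term with a multiplier of $O(h+\log N)$ bits. This implements the oracle in polynomial time. □

Tropical polyhedra and mean-payoff games lead to systems $x\le F(x)$ of the following kind [1]. We require no evaluation of $F$.

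**Corollary 6 (Tropical feasibility from one violated coordinate).** *Let $F$ be an order-preserving self-map of $(\mathbb R\cup\{-\infty\})^d$ with $F(x+t\mathbf 1)=F(x)+t\mathbf 1$ for real $t$. Suppose an oracle either confirms $x\le F(x)$ or names one violated coordinate. In bit time polynomial in $d$ and $\log(R+1)$, one can find a solution that is finite wherever some solution with entries in $\{-\infty,0,\dots,R\}$ is finite.*

*Proof.* Maintain a set $I$ containing the finite coordinates of all such solutions. Run Theorem 2 on $I$, extending each query by $-\infty$. Return any query that the oracle confirms.

Let $a$ be a solution in the stated range, and suppose the violated coordinate $j$ attains its maximum surplus $t$. Then $a\le q+t\mathbf 1$, so
$$a_j\le F_j(a)\le F_j(q)+t<q_j+t=a_j,$$
a contradiction. Thus $a$ is consistent, and we may delete the returned index from $I$. If $I$ becomes empty, return the vector with all entries $-\infty$. □

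**Further questions.** Can Theorem 2 be proved with a polynomial of small degree? Also, Theorem 1 measures perturbations in the given coordinates. For a semidefinite program it would be natural to measure them in the unknown eigenbasis of a solution. Our search does not learn such a basis, and we do not know whether a comparable bound on arithmetic operations holds in that setting.
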